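# A SHORT PROOF OF EXACT SAMPLING BY BRANCHING PARTICLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Chopin, Doucet and Rubenthaler proposed to sample a Feynman–Kac path law exactly, by applying coupling from the past to a Markov kernel built from branching particles. Their main theorem asserts that the path law is invariant for this kernel. We show that the assertion fails as printed, and prove it for a corrected kernel under no additional hypothesis. The proof consists of one counting identity and one symmetric formula. It needs no densities of forests, no random permutations and no extended target. The same identity bounds the coupling time and leads to an expected cost $T^{2+o(1)}$ for Gaussian filtering with horizon $T$.

*Key words and phrases.* Exact simulation, Feynman–Kac measures, Many-to-one formula, Size biasing.

## 1. Introduction

Fix an integer $T\ge2$ and measurable spaces $E_1,\dots,E_T$, and write $[n]=\{1,\dots,n\}$. Let $M_1$ be a probability measure on $E_1$. For $k<T$, let $M_{k+1}$ be a Markov kernel from $E_k$ to $E_{k+1}$, and let $G_k:E_k\to[0,\infty)$ be measurable. The law to be sampled is

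$$\pi(dx)=\frac1{Z_T}\,M_1(dx_1)\prod_{k=1}^{T-1}G_k(x_k)M_{k+1}(x_k,dx_{k+1}),\tag{1.1}$$

where the normalising constant $Z_T$ is positive and finite.

Rejection sampling typically takes a time exponential in $T$. The alternative of [ACDR16] combines particle Markov chain Monte Carlo [ADH10] with coupling from the past [PW96, FT98, CT02]. Its particles reproduce independently. A particle at $z\in E_k$ has $n$ children with probability $f_k(z,n)$, and the standing assumption is

$$1-f_k(z,0)=\alpha_kG_k(z),\qquad\alpha_k>0.\tag{1.2}$$

Every application in that paper uses a law of the more special form

$$f_k(z,n)=\alpha_kG_k(z)\lambda_k(n),\qquad n\ge1,\tag{1.3}$$

where $\lambda_k$ is a finitely supported probability on $\mathbb N^*$.

The kernel of [ACDR16], which we call $Q^0$, grows a forest around the current path, with family sizes along the path *conditioned to be nonzero*. It then proposes the ancestral path of a uniformly chosen time-$T$ particle in a second, unconditioned forest. The proposal is accepted with probability $\min(1,\overline N_T/N_T)$, where $N_T$ and $\overline N_T$ are the final populations of the two forests. Theorem 3.1 of [ACDR16] states that $\pi Q^0=\pi$.

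This statement is false, even under (1.3) (Proposition 3.2). We prove it after either of two corrections.

- **(A)** Size-bias the family sizes along the path instead of conditioning them, and keep the proposal and the acceptance ratio. This works whenever the mean number of children is proportional to $G_k$, in particular under (1.3).
- **(B)** Keep the conditioning, and count each final particle with a weight, the reciprocal of the product of the family sizes along its ancestry. This works for every law satisfying (1.2).

A single argument covers both corrections and gives reversibility.

The closest valid result that we know is [MNS17, Theorem 5.2], for Poisson offspring. Like [ACDR16], it writes down a proposal density and a target density on a space of marked forests, computes their ratio, and applies the Metropolis–Hastings theorem on that space. Here we write down the law of one ancestral line only, and compute the kernel directly on paths.

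The tools are classical. Lemma 2.1 is a many-to-one formula of the kind developed in [LPP95, HR17]; a duality formula for interacting particles is in [DKP15]. Formula (3.1) is a randomised version of the usual expression of the independence sampler, see [Liu96]. Jensen's inequality is used to bound particle kernels from below in [ALV18, LDM14], and fractional moments under the law of the observations are used in [LDM14]. We prove everything we need.

Section 2 describes the forests and proves the counting identity. Section 3 contains the main theorem and the counterexamples. The last two sections give consequences: exactness of the algorithm in Section 4, and its cost in the Gaussian example in Section 5.

## 2. Branching processes

**2.1. Free forest.** Fix $n_1\ge1$. At time 1 there are $n_1$ roots, with independent positions of law $M_1$. A particle at $z$ at time $k<T$ has $n$ children with probability $f_k(z,n)$, independently of the other particles. The children receive independent positions of law $M_{k+1}(z,\cdot)$. We call this the *free forest*. A *free tree* is a particle together with its descendants under these rules.

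Particles are labelled by words: the roots are $1,\dots,n_1$, and the children of $u$ are $(u,1),(u,2),\dots$. A *leaf* is a particle of time $T$. The positions along the ancestral line of a leaf $u$ form a path $X^u\in E_1\times\dots\times E_T$.

**Hypothesis 1.** *There are a function $w:\mathbb N^*\to(0,\infty)$ and constants $\beta_k>0$ such that*

$$\sum_{n\ge1}n\,w(n)f_k(z,n)=\beta_kG_k(z)\qquad(k<T,\ z\in E_k).$$

If the successive ancestors of a leaf $u$ have $n_2,\dots,n_T$ children, its *weight* is $W_u=w(n_2)\cdots w(n_T)$. The weight of a forest is the sum $W=\sum_uW_u$ over its leaves.

**2.2. Conditional forest.** By Hypothesis 1, the relation

$$n\,w(n)f_k(z,n)=\beta_kG_k(z)\,\widehat f_k(z,n)\tag{2.1}$$

defines a probability $\widehat f_k(z,\cdot)$ on $\mathbb N^*$ when $G_k(z)>0$. When $G_k(z)=0$ we use any fixed probability on $\mathbb N^*$, and (2.1) still holds.

The *conditional forest along a path $x$* contains a line of descent, the *spine*, placed at $x_1,\dots,x_T$. For $k<T$, the spine particle of time $k$ has $n_{k+1}\sim\widehat f_k(x_k,\cdot)$ children, one of which continues the spine. These family sizes are independent. The other $n_{k+1}-1$ children, drawn from $M_{k+1}(x_k,\cdot)$, and the other $n_1-1$ roots, drawn from $M_1$, start independent free trees. We denote the weight of this forest by $W^x$. It is positive, because the spine ends in a leaf.

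The two corrections correspond to two choices of $w$.

- **(A)** $w(n)=1$. Then $W$ is the number of leaves and $\widehat f_k$ is the size-biased law. Under (1.3), $\widehat f_k(z,n)\propto n\lambda_k(n)$.
- **(B)** $w(n)=1/n$. Then Hypothesis 1 is exactly (1.2), and $\widehat f_k$ is $f_k$ conditioned to be nonzero.

**2.3. Counting the leaves.** Set $c=n_1Z_T\beta_1\cdots\beta_{T-1}$.

**Lemma 2.1.** *For every measurable $h\ge0$, the free forest satisfies*

$$\mathbb E\sum_uW_u\,h(X^u,W)=c\int\pi(dx)\,\mathbb E\,h(x,W^x).\tag{2.2}$$

*Proof.* Fix positive integers $\mathbf n=(n_2,\dots,n_T)$ and a word $u\in[n_1]\times\dots\times[n_T]$. Generate the free forest by drawing first the positions and family sizes on the line leading to $u$. The probability that $u$ is a leaf, that its ancestors have family sizes $\mathbf n$, and that $X^u\in dx$, is

$$M_1(dx_1)\prod_{k=1}^{T-1}f_k(x_k,n_{k+1})M_{k+1}(x_k,dx_{k+1}).$$

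It then remains to draw $n_k-1$ independent free trees at each time $k\in[T]$. Up to the order of roots and siblings, which does not affect $W$, the result is the conditional forest along $x$ with family sizes $\mathbf n$. Let $H(x,\mathbf n)$ be the mean of $h(x,W)$ for that forest.

Neither the displayed probability nor $H$ depends on $u$, and there are $n_1n_2\cdots n_T$ choices of $u$. The left side of (2.2) is therefore

$$n_1\sum_{\mathbf n}\int H(x,\mathbf n)\,M_1(dx_1)\prod_{k=1}^{T-1}n_{k+1}w(n_{k+1})f_k(x_k,n_{k+1})M_{k+1}(x_k,dx_{k+1}).$$

By (2.1) and (1.1), this equals $c\int\pi(dx)\sum_{\mathbf n}H(x,\mathbf n)\prod_k\widehat f_k(x_k,n_{k+1})$, which is the right side. $\square$

## 3. A reversible chain on paths

The kernel $Q$ acts on a path $x$ as follows.

1. Draw a conditional forest along $x$, of weight $W^x$.
2. Independently draw a free forest, of weight $W$. If it has no leaf, stay at $x$. Otherwise choose a leaf $u$ with probability $W_u/W$ and propose $\overline X=X^u$.
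3. Move to $\overline X$ with probability $\min(1,W/W^x)$, and otherwise stay at $x$.

**Theorem 3.1.** *Under Hypothesis 1, $Q$ is reversible with respect to $\pi$. In particular, $\pi Q=\pi$.*

*Proof.* The probability of accepting a proposal in a measurable set $A$ is

$$\mathbb E\sum_u\frac{W_u}{W}\min\Big(1,\frac W{W^x}\Big)\mathbf 1_A(X^u)=\mathbb E\sum_uW_u\,\frac{\mathbf 1_A(X^u)}{\max(W^x,W)}.$$

Condition on $W^x$ and apply Lemma 2.1. Writing $r(x)$ for the probability that no proposal is accepted, we obtain

$$Q(x,dy)=c\,\mathbb E\Big[\frac1{\max(W^x,W'^{\,y})}\Big]\pi(dy)+r(x)\delta_x(dy),\tag{3.1}$$

where $W'^{\,y}$ is the weight of an independent conditional forest along $y$. The expectation is symmetric in $x$ and $y$. Hence so is the measure $\pi(dx)Q(x,dy)$. $\square$

This completes the proof of the main theorem. We now check that a correction was necessary. The printed kernel $Q^0$ combines the spine law of (B) with the weights of (A). It agrees with both corrections when each generation has only one possible nonzero family size, but not in general.

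**Proposition 3.2.** *For every $n_1$ there is a model satisfying (1.2) for which $\pi Q^0\ne\pi$. There is also such a model satisfying (1.3), with $n_1=1$ and uniform laws $\lambda_k$.*

*Proof.* Take $E_k=\{0,1\}$ and $M_1$ uniform, and let children inherit the position of their parent. Only the two constant paths occur, and we call them $0$ and $1$. Both models below have $\alpha_k=1$ and $\pi(0)=2/3$. Invariance of $\pi$ is then equivalent to

$$Q^0(1,0)=2\,Q^0(0,1).\tag{3.2}$$

*First model.* Let $T=2$ and $G_1(z)=2^{-z}$. A particle at $0$ has one child. A particle at $1$ has zero or two children with equal probabilities. Both laws have mean one, and for both, conditioning is the same as size biasing. So $Q^0$ is the kernel of case (A) for the constant potential $1$. Theorem 3.1 gives $Q^0(1,0)=Q^0(0,1)$. These numbers are positive, so (3.2) fails.

*Second model.* Let $T=3$, $n_1=1$, $G_1=1$ and $G_2(z)=2^{-z}$. Let $\lambda_1$ be uniform on $\{1,2\}$ and $\lambda_2=\delta_1$. Thus the root has one or two children, and a free child at $z$ produces one leaf with probability $2^{-z}$. The leaf counts $\overline N_3$ of the free forest and $N_3$ of the conditioned forest satisfy:

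| Position of the root | $\mathbb P(\overline N_3=1)$ | $\mathbb P(\overline N_3=2)$ | $\mathbb P(N_3=2)$ | $\mathbb E(1/N_3)$ |
|---|---|---|---|---|
| $0$ | $1/2$ | $1/2$ | $1/2$ | $3/4$ |
| $1$ | $1/2$ | $1/8$ | $1/4$ | $7/8$ |

Consequently

$$Q^0(0,1)=\tfrac12\big(\tfrac18+\tfrac12\cdot\tfrac34\big)=\tfrac14,\qquad Q^0(1,0)=\tfrac12\big(\tfrac12+\tfrac12\cdot\tfrac78\big)=\tfrac{15}{32},$$

and (3.2) fails again. $\square$

With correction (A), the last column becomes $2/3$ and $5/6$. The two transition probabilities become $11/48$ and $11/24$, in the required ratio.

*Remark 3.3.* The error in [ACDR16] lies in the density ratio (2.8) of that paper. Labels there are distributed among families by a uniform permutation. Under the target, the spine child is always the image of the first slot of its family. If this family has size $n$, only a fraction $1/n$ of the permutations giving a labelled forest also give a prescribed spine child. The ratio omits the product of these fractions, which is the weight in (B).

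## 4. The algorithm

**4.1. Random maps.** As in [ACDR16], we build the conditional forests along all paths from one random element $\Xi$, with $W^x(\Xi)$ jointly measurable in $(x,\Xi)$.

**Hypothesis 2.** *There is a finite measurable function $\widetilde W(\Xi)$ such that $W^x(\Xi)\le\widetilde W(\Xi)$ for all $x$.*

The dominating forests of [ACDR16, Section 4.2] serve to produce such a bound. Under (1.3), correction (A) only replaces $\lambda_k$ on the spine by another law not depending on $x$, so their construction is unaffected.

Let $\Theta$ consist of $\Xi$, an independent proposal $(\overline X,W)$ as in step 2, and an independent uniform variable $U$ on $(0,1)$. The path $\overline X$ is arbitrary when $W=0$. Define

$$F_\Theta(x)=\begin{cases}\overline X&\text{if }U\,W^x(\Xi)\le W,\\ x&\text{otherwise.}\end{cases}$$

Then $F_\Theta(x)$ has law $Q(x,\cdot)$. Call $\Theta$ *successful* if $U\widetilde W(\Xi)\le W$. In that case the map $F_\Theta$ is constant.

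**4.2. Coupling from the past.**

> **Algorithm 1.** Draw independent copies $\Theta_0,\Theta_1,\dots$ of $\Theta$, up to the first successful one, $\Theta_\tau$. Return the value of the constant map $F_{\Theta_0}\circ\dots\circ F_{\Theta_\tau}$.

**Theorem 4.1.** *Under Hypotheses 1 and 2, Algorithm 1 stops almost surely and its output has law $\pi$. Moreover,*

$$\mathbb E(\tau+1)\le2\,\mathbb E\widetilde W/c.\tag{4.1}$$

*Proof.* Let $\Xi'$ be an independent copy of $\Xi$. By Lemma 2.1, the probability of success is

$$p=\mathbb E\,\frac W{\max(W,\widetilde W(\Xi))}=c\int\pi(dy)\,\mathbb E\,\frac1{\max(W^y(\Xi'),\widetilde W(\Xi))}\ge\mathbb E\,\frac c{\widetilde W(\Xi')+\widetilde W(\Xi)}>0.$$

So $\tau+1$ is geometric with mean $1/p$, and Jensen's inequality gives (4.1).

The rest is the argument of [PW96]. Take $X\sim\pi$ independent of the $\Theta_n$. By Theorem 3.1, $F_{\Theta_0}\circ\dots\circ F_{\Theta_n}(X)$ has law $\pi$ for every $n$. It equals the output on the event $\{\tau\le n\}$, whose probability tends to one. $\square$

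## 5. Example: a Gaussian filter in $\mathbb R^d$

Only a first moment appears in (4.1). We can therefore bound the cost without the variance computations and the propagation of chaos used in [ACDR16].

**5.1. The model.** Let

$$X_{k+1}=aX_k+\sigma V_{k+1},\qquad Y_k=X_k+sV'_k,$$

where $|a|<1$ and $\sigma,s>0$. The variable $X_1$ is Gaussian, the noises are standard Gaussian in $\mathbb R^d$, and all of these are independent. Let $g$ be the density of $\mathcal N(0,s^2\mathrm{Id})$ and $G_k(z)=g(Y_k-z)$. Then $\pi$ is the law of $X_{1:T}$ given $Y_{1:T-1}$.

Let $\ell_k$ be the conditional density of $Y_k$ given $Y_{1:k-1}$, and put

$$L_k=\ell_k(Y_k),\qquad\rho_k=\frac{\|g\|_\infty}{L_k}\ge1,\qquad q_k=\lceil2\rho_k\rceil-1,\qquad\alpha_k=\frac2{(q_k+1)L_k}.$$

We use (1.3) with $\lambda_k$ uniform on $[q_k]$, and correction (A). These assumptions include Hypotheses 4 and 5 of [ACDR16]. The mean number of children is $G_k(z)/L_k$, and $Z_T=L_1\cdots L_{T-1}$, so $c=n_1$. Lemma 2.1 with $h=1$, applied at each horizon, shows that given $Y$ a free root has on average one descendant in each generation.

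**5.2. The dominating forest.** We adapt the discretisation of [ACDR16, Section 5.2.2]. Attach to every word $v$ a uniform variable $U_v$ and a standard Gaussian vector $\eta_v$, all independent of each other and of $Y$. A child $v$ off the spine, whose parent is at $z$, is placed at $az+\sigma\eta_v$. A particle $v$ off the spine, at $z$ at time $k$, has $\varphi_k(G_k(z),U_v)$ children. Here $\varphi_k(\gamma,\cdot)$ is the quantile function of the offspring law when the potential equals $\gamma$. It is nondecreasing in $\gamma$, and $\varphi_k(\gamma,U_v)>0$ exactly when $\alpha_k\gamma>1-U_v$.

The spine occupies the words $1,(1,1),\dots$, and its family sizes are drawn from their uniform variables. These sizes do not depend on $x$, and neither do the trees of the other $n_1-1$ roots. Call a child of the spine that is not on the spine a *side particle*. At most $q_{k-1}$ side particles are born at time $k$.

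Fix $\delta\in(0,1]$. For a side particle $v$ of time $k$ and each closed cube of the grid $\delta\mathbb Z^d$, grow a *tree of cubes* in which $v$ occupies that cube. In this tree, a particle $u$ occupying a cube $D$ at time $j<T$ has $\varphi_j(\sup_DG_j,U_u)$ children, and its child $u'$ occupies $aD+\sigma\eta_{u'}$. By induction on time, the true tree of $v$ is contained in the tree grown from any cube containing the true position of $v$.

For $n>k$, let $R_{v,n}$ be the number of time-$n$ particles, summed over all initial cubes. Put $R_{v,k}=1$. Only the initial cubes meeting the ball $\{z:\alpha_kG_k(z)>1-U_v\}$ have children. They are finitely many, and can be listed in time proportional to one plus their number. Hypothesis 2 therefore holds with

$$\widetilde W=1+\#\{\text{leaves of the other roots}\}+\sum_{v\text{ side particle}}R_{v,T}.\tag{5.1}$$

**5.3. Complexity.** We give unit cost to real arithmetic, elementary functions and random draws. Let $\mathcal C_T$ be the expected cost of Algorithm 1 given $Y$. Constants $C$ depend only on the model, including $d$.

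**Proposition 5.1.** *Take $n_1=T$ and any deterministic $\delta=\delta(T)\in(0,1]$. For every $\varepsilon>0$,*

$$\delta^{2d}\,\mathcal C_T/T^{2+\varepsilon}\longrightarrow0\quad\text{in probability as }T\to\infty.$$

Propositions 5.1 and 5.3 of [ACDR16] state a polynomial bound in the same mode of convergence, with $\delta$ of order $T^{-2}$; the exponent in their proof exceeds $5$. Here one may take $\delta=1$. A different exact sampler, with quadratic cost under regularity assumptions, is given in [LDL14].

The proof rests on averaging over future observations. For a word $v$ of length $k$, set $r_{k,n}=\mathbb E(R_{v,n}\mid Y)$. The variable $R_{v,n}$ makes sense whether or not $v$ is born. For $v$ off the spine it is independent of the family sizes of the spine, given $Y$.

**Lemma 5.2.** *For $2\le k\le n\le T$, we have $\mathbb E(r_{k,n}\mid Y_{1:k})\le C\delta^{-d}\rho_k$.*

*Proof.* The case $n=k$ is clear. Since $g$ factorises over coordinates, every axis-parallel cube $D$ of side $t$ satisfies

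$$\int\sup_{z\in D}g(y-z)\,dy=\Big(1+\frac t{s\sqrt{2\pi}}\Big)^d=:\kappa(t).$$

A grid cube is contained in $z+[-\delta,\delta]^d$ for each of its points $z$. Summing over the grid,

$$\mathbb E(R_{v,k+1}\mid Y_{1:k})=\frac1{L_k}\sum_D\sup_DG_k\le\frac{\delta^{-d}}{L_k}\int\sup_{z+[-\delta,\delta]^d}G_k\,dz=\frac{\kappa(2\delta)}{\delta^dL_k}\le C\delta^{-d}\rho_k.$$

Now let $j>k$. Let $\mathcal F_j$ be generated by $Y_{1:j-1}$, all the $\eta_u$, and the $U_u$ for words of length less than $j$. The cubes of time $j$ are $\mathcal F_j$-measurable and have side $\delta|a|^{j-k}$. Given $\mathcal F_j$, the observation $Y_j$ has density $\ell_j$. The conditional mean number of children of such a cube $D$ is thus

$$\int\frac{\sup_{z\in D}g(y-z)}{\ell_j(y)}\,\ell_j(y)\,dy=\kappa(\delta|a|^{j-k}).$$

Hence $\mathbb E(R_{v,j+1}\mid\mathcal F_j)=\kappa(\delta|a|^{j-k})R_{v,j}$. The lemma follows because $\prod_{i\ge1}\kappa(|a|^i)<\infty$. $\square$

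*Proof of Proposition 5.1.* Set

$$B=\sum_{k=2}^TB_k,\qquad B_k=q_{k-1}\Big(r_{k,T}+\frac1T\sum_{n=k}^Tr_{k,n}\Big).$$

By (5.1), $\mathbb E(\widetilde W\mid Y)\le T+B$. So (4.1) gives $\mathbb E(\tau+1\mid Y)\le2(T+B)/T$.

One round generates the proposal, the family sizes of the spine, the trees of the other roots and the trees of cubes, and stores the variables used. Its mean cost given $Y$ is at most $CT(T+B)$. Evaluating the corresponding map $F_\Theta$ later, at any path, costs at most a constant times the cost of the round, because the true trees are contained in the dominating ones. Computing the $L_k$ by the Kalman recursion costs $O(T)$. Wald's identity now yields

$$\mathcal C_T\le C(T+B)^2.\tag{5.2}$$

Fix $\theta\in(0,1)$. The density $\ell_k$ is Gaussian, with a covariance $\Sigma_k\le\operatorname{Cov}(Y_k)$ that is bounded uniformly in $k$. Therefore

$$\mathbb E(\rho_k^\theta\mid Y_{1:k-1})=\|g\|_\infty^\theta\int\ell_k(y)^{1-\theta}dy=\|g\|_\infty^\theta\,\frac{\det(2\pi\Sigma_k)^{\theta/2}}{(1-\theta)^{d/2}}\le C_\theta.$$

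Since $q_{k-1}\le2\rho_{k-1}$, Lemma 5.2 gives $\mathbb E(B_k\mid Y_{1:k})\le C\delta^{-d}\rho_{k-1}\rho_k$. By subadditivity and concavity of $t\mapsto t^\theta$,

$$\mathbb E\big[(\delta^dB)^\theta\big]\le C\sum_{k=2}^T\mathbb E\big[\rho_{k-1}^\theta\rho_k^\theta\big]\le C\,C_\theta^2\,T.$$

Thus $\delta^d(T+B)/T^{1/\theta}$ is bounded in probability. Choose $\theta$ with $2/\theta<2+\varepsilon$ and apply (5.2). $\square$
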